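# Sums of universes sharing a misère quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renault proved that the sum of two universes with misère quotient $\mathcal Q_{\mathbb Z}$ again has quotient $\mathcal Q_{\mathbb Z}$. We show how badly this can fail for other quotients. We give a quotient with 22 elements such that the misère play of any universe is simulated in the sum of two dicot universes having this quotient. With a known quotient of 14 elements, the same construction simulates normal play. It yields two finitely generated universes with that quotient, one of them partizan, whose sum has an infinite quotient. Finally, we give two dead-ending universes without $\mathcal P$-position that share a quotient their sum does not have.

## 1 Introduction

In a combinatorial game, two players, Left (she) and Right (he), move in turn in a finite position, with no chance and nothing hidden. A player who has no move on their turn loses under the normal convention and wins under the misère convention.

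In normal play, the value of a position does not depend on the games it is added to. In misère play, one usually fixes a universe of games and computes its *misère quotient*, following Plambeck and Siegel [4, 5]. One would then like to know what the quotients of two universes say about the quotient of their sum.

The most favourable case is when the two quotients are the same. Renault [7, Theorem 15] proved that if both are the quotient $\mathcal Q_{\mathbb Z}$ of the integers, then so is the quotient of the sum. He also reported an example of Plambeck, which is the closest earlier result we know of. The closures of the impartial games $2_\#0$ and $2_\#20$ share a quotient with 14 elements, and their sum has a different one. These two closures send $*2$ to different elements, which Renault suggested as a possible explanation. The other main result of [7] is that all games are invertible in dead-ending universes without $\mathcal P$-position. Milley and Renault [3], and then Davies, Miller and Milley [2], have taken that result further.

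This leaves three natural ways to extend the theorem on sums:

1. The quotient of the sum might be finite whenever the common quotient is.
2. The quotient might be preserved whenever the two quotient maps agree on common games.
3. The quotient might be preserved for dead-ending universes without $\mathcal P$-position.

We show that all three fail, and that the sum can be as complicated as misère play itself. We build two dicot universes $\mathcal U$ and $\mathcal W$ with the same quotient of 22 elements, whose quotient maps agree on $\mathcal U\cap\mathcal W$. There is a game $Y\in\mathcal W$, and for every game $G$ a game $X_0(G)\in\mathcal U$, such that
$$o^-\big(Y+X_0(G_1)+\dots+X_0(G_k)\big)=o^-(G_1+\dots+G_k)$$
for all $k\ge1$ and all games $G_1,\dots,G_k$. With the quotient of Plambeck's example, we get the same identity with the normal outcome on the right.

### 1.1 Preliminaries

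We write $G^L$ and $G^R$ for typical Left and Right options of $G$, and $\overline G$ for its conjugate. The normal and misère outcomes of $G$ are $o^+(G)$ and $o^-(G)$. Each is one of $\mathcal L,\mathcal N,\mathcal P,\mathcal R$, ordered by Left's preference. Play is misère unless stated otherwise. We write $1=\{0|\cdot\}$, and $*k$ for the nim heap of size $k$, with $*0=0$. The impartial game with options $H_1,\dots,H_r$ is written $[H_1,\dots,H_r]$.

A *Left end* is a game with no Left option, and similarly for Right. A game is a *dicot* if $0$ is the only end among its followers. It is *dead-ending* if, in play from it, a player who has no move never gets one again.

As in [7], a *universe* is a non-empty set of games closed under sum, conjugation and taking options. It is *finitely generated* if it is the closure of a finite set. The sum of two universes is the universe $\mathcal U+\mathcal W=\{G+H: G\in\mathcal U,\ H\in\mathcal W\}$.

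We write $G\geqslant^-_{\mathcal U}H$ when $o^-(G+J)\geqslant o^-(H+J)$ for all $J\in\mathcal U$. We drop the subscript when $J$ ranges over all games, and write $\geqslant^+$ for the normal-play order. The equivalence classes of $\mathcal U$ under $\geqslant^-_{\mathcal U}$ form a monoid $\mathcal M_{\mathcal U}$. The *quotient* of $\mathcal U$ is this monoid together with the outcome of each class. Two universes *share a quotient* if some isomorphism of their monoids preserves outcomes.

In Section 2, we build the universes and compute their quotients. In Section 3, we study their sums. In Section 4, we turn to dead-ending universes without $\mathcal P$-position.

## 2 The quotients $\mathcal Q_{14}$ and $\mathcal Q_{22}$

In Sections 2 and 3, $n$ is $4$ or $8$, and $\oplus$ denotes nim-addition.

**Definition 1.** The commutative monoid $M$ has elements
$$F_0,F_1,\qquad B_0,\dots,B_3,\qquad C_0,\dots,C_{n-1},\qquad Z_0,\dots,Z_{n-1}.$$
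Each has a *letter* and an *index*. Indices are added with $\oplus$. For letters, $F$ is neutral, $Z$ is absorbing, $B+B=B$, $B+C=C$ and $C+C=Z$. The set $\Pi$ consists of $F_1,B_0,C_3,Z_0$, together with $C_4$ when $n=8$. We give outcome $\mathcal P$ to the elements of $\Pi$ and outcome $\mathcal N$ to the others. The resulting structure is $\mathcal Q_{14}$ when $n=4$, and $\mathcal Q_{22}$ when $n=8$.

Setting $a=F_1$, $b=B_2$ and $c=C_1$ identifies $\mathcal Q_{14}$ with
$$\langle a,b,c\mid a^2=1,\ b^3=b,\ b^2c=c,\ c^3=ac^2\rangle,\qquad \Pi=\{a,b^2,bc,c^2\}.$$
This is the quotient of Plambeck's example, called $\mathcal R_{14}$ in [6]. The letters $F$ and $B$ correspond to the fickle and firm positions of misère Nim [1].

We call an element *low* if its letter is $F$ or $B$, and *high* otherwise. Each high element has a *key*:
$$\kappa(Z_v)=v,\qquad \kappa(C_v)=v\oplus3\ \text{ if } v<4,\qquad \kappa(C_v)=v\oplus4\ \text{ if } v\ge4.$$
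For a high element $x$, the definition of $\Pi$ gives two rules.

- **(K1)** If $y$ is low, then $x+y\in\Pi$ if and only if $y$ has index $\kappa(x)$.
- **(K2)** If $y$ is high, then $x+y\in\Pi$ if and only if $x$ and $y$ have the same index.

**Lemma 2.** *For distinct $x,x'\in M$, there is $y\in M$ such that exactly one of $x+y$ and $x'+y$ is in $\Pi$.*

*Proof.* Let $v$ be the index of $x$. If $x'$ has another index, take $y=Z_v$. Assume now that both have index $v$. If both are low, take $F_v$. If both are high, take $B_{\kappa(C_v)}$. If exactly one is low, take $C_{v\oplus3}$. ∎

We now define three kinds of games, which we call *atoms*, each with a *label* in $M$. The label of a formal sum of atoms is the sum of their labels, and the empty sum $0$ has label $F_0$. We apply the words letter, index, key, low and high to a sum through its label. Every option of an atom will be given as a sum of atoms.

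**Basic atoms.** The heaps $*1,*2,*3$ have labels $F_1,B_2,B_3$. The game
$$c_1=[\,0,\ *2+*2,\ *3\,]$$
has label $C_1$. For $v<4$, put $c_v=c_1+*(v\oplus1)$ and $z_v=c_1+c_{v\oplus1}$. When $n=8$, there is one more basic atom,
$$c_4=[\,c_0,z_1,z_2,z_3\,],$$
with label $C_4$. For $4\le v<8$, we then put $c_v=c_4+*(v\oplus4)$ and $z_v=c_1+c_{v\oplus1}$.

Thus $c_v$ has label $C_v$ and $z_v$ has label $Z_v$. Every element of $M$ is the label of a sum of basic atoms.

**Masks.** For each game $G$ and each $i\in\{0,1\}$, the *mask* $X_i(G)$ has label $B_i$. When $n=4$, it is
$$X_i(G)=\{\,X_{1-i}(G^L),\ *(i\oplus3),\ z_{i\oplus1}\ \mid\ X_{1-i}(G^R),\ *(i\oplus3),\ z_{i\oplus1}\,\}.$$
When $n=8$, the recursion has one more option, $z_{i\oplus6}$. It is a Left option exactly when $G$ has a Right option, and a Right option exactly when $G$ has a Left option.

In both cases, the conjugate of $X_i(G)$ is $X_i(\overline G)$, and $X_i(G)$ is impartial if $G$ is.

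**Referees.** Let $O(p,I)$ be the set of those games $c_u$ and $z_u$, with $u<n$, whose index is not $p$ and whose key is not in $I$. A *referee* is one of the impartial games in the table below. It has label $C_p$, and its options are the games of $O(p,I)$ together with those in the last column.

| Referee | $p$ | key | $I$ | further options |
|---|---|---|---|---|
| $T_0$ (only if $n=8$) | $6$ | $2$ | $\{0,2\}$ | $*1$ |
| $T_1$ (only if $n=8$) | $7$ | $3$ | $\{1,3\}$ | $0$ |
| $Y$ | $3$ | $0$ | $\{0,1\}$ | $T_0$ and $T_1$ if $n=8$ |

For instance, $Y=[c_0,c_1,z_2]$ when $n=4$.

Let $\mathcal A$ be a non-empty set of games closed under conjugation and taking options. We define two universes:

- $\mathcal U(\mathcal A)$ consists of all sums of basic atoms and masks of games of $\mathcal A$.
- $\mathcal W$ consists of all sums of basic atoms and referees.

Both players have a move in every atom, so these are dicot universes. The universe $\mathcal W$ is impartial and finitely generated.

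The idea is that each referee lacks a winning move against low sums of one particular index. In $\mathcal W$, the low sums are sums of heaps, and another winning move is always available. When the referee is added to masks, this is no longer so, and the masked games decide the outcome.

We first record what a referee can do by itself.

**Lemma 3.** *Let $(p,I)$ be the parameters of a referee and $S$ a sum of atoms. There is $D\in O(p,I)$ such that $D+S$ has its label in $\Pi$ if and only if $S$ is high with index different from $p$, or low with index outside $I$.*

*Proof.* The condition is necessary by (K1) and (K2). For the converse, let $u$ be the index of $S$.

Assume $S$ is high and $u\ne p$. If $u\ge4$, take $z_u$. If $u<4$, the keys of $z_u$ and $c_u$ are $u$ and $u\oplus3$. The two elements of $I$ never have nim-sum $3$, so one of these two games is in $O(p,I)$, and we take it.

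Assume $S$ is low and $u\notin I$. Both $z_u$ and $c_{u\oplus3}$ have key $u$, and we take one whose index is not $p$. ∎

We now verify the quotient in the usual two steps [4, 6].

**Lemma 4.** *Every move in a sum of atoms changes its index. No move goes from a label in $\Pi$ to a label in $\Pi$.*

*Proof.* The first claim can be read from the lists of options. For the second, let $A+S$ have its label in $\Pi$, and consider a move from the atom $A$ to an option $A'$. Let $s\neq0$ be the nim-sum of the indices of $A$ and $A'$.

*Assume $A$ and $A'$ are low.* If $S$ is high, we conclude by (K1). Otherwise, the label of $A+S$ is $F_1$ or $B_0$. From $F_1$, every move leads to $F_0$. From $B_0$, the new label is low with index $s$, so it is in $\Pi$ only if it is $F_1$. But the only moves from letter $B$ to letter $F$ take $*2$ or $*3$ to $0$ or $*1$, and these have $s\in\{2,3\}$.

*Assume $A$ is low and $A'$ is high.* Then $A$ is a mask, $A'$ has letter $Z$, and $s\in\{1,6\}$. The old label has index $0$, $3$ or $4$. Hence the new label has letter $Z$ and a non-zero index.

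*Assume $A$ and $A'$ are high.* Then their keys differ. Indeed, $c_4$ has key $0$ and its options do not. The key of a referee is in $I$, unlike the keys in $O(p,I)$. Finally, $Y,T_0,T_1$ have distinct keys. As the indices of $A$ and $A'$ differ too, we conclude by (K1) and (K2).

*Assume $A$ is high and $A'$ is low.* If $A=c_1$, then $S$ either has label $B_2$ or is high with index $1$. The new label is then $B_1$, $B_2$, or high with index $1$ or $2$. If $A=T_i$, then $A'=*(1-i)$, and $S$ either has label $B_{i\oplus2}$ or is high with index $i\oplus6$. The new label is then $B_3$, or high with index $7$. None of these labels is in $\Pi$. ∎

**Lemma 5.** *Consider a non-empty sum of atoms that does not contain both a mask and a referee. If its label is not in $\Pi$, then each player has a move to a label in $\Pi$.*

*Proof.* All moves used below are available to both players.

*Assume first that there is no high atom.* If the label is $F_0$, remove a heap $*1$. If it is $B_1$, some atom has odd index. That atom is $*1$, $*3$ or a mask $X_1(G)$, and we move it to $0$, $*2$ or $z_0$ respectively. This gives $B_0$ or $Z_0$. If the label is $B_2$ or $B_3$, there is a heap $*2$ or $*3$, and the rest of the sum has index $w\in\{0,1\}$. Move that heap to $*w$ if the rest has letter $B$, and to $*(1-w)$ otherwise.

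*Assume now that there is exactly one high atom $A$.* The rest $S$ is low, and its index $w$ is not the key of $A$.

- Let $A=c_4$. Then $w\in\{1,2,3\}$, and we move $A$ to $z_w$.
- Let $A=c_1$, whose key is $2$. Move $A$ to $*2+*2$ if $w=0$, to $*3$ if $w=3$, and to $0$ if $S$ has label $F_1$. In the remaining case, $S$ has label $B_1$. One of the moves $*2\to*1$, $*3\to0$ and $X_i(G)\to*(i\oplus3)$ is then available. It leaves $S$ low with index $2$.
- Let $A$ be a referee, so that $S$ is a sum of heaps. If $w\notin I$, use Lemma 3. Two cases remain. If $A=Y$ and $w=1$, then $S$ contains $*1$ or $*3$, and the move $*1\to0$ or $*3\to*2$ gives $S$ index $0$. If $A=T_i$ and $w=i$, play $*2\to0$ or $*3\to*1$ if possible, giving $S$ index $i\oplus2$. If neither is possible, $S$ has label $F_i$, and moving $T_i$ to $*(1-i)$ gives $F_1$.

*Assume finally that there are at least two high atoms.* The label is $Z_v$ with $v\ne0$. As in Nim, some atom $A$ has an index $u$ with $u\oplus v<u$.

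If $A\ne c_1$, then $A$ has an option of index $u\oplus v$, which can be chosen high when $A$ is high. This is clear for heaps and for $c_4$. For a mask, the option is $z_0$, and for a referee it is given by Lemma 3. Moving to this option gives $Z_0$.

If $A=c_1$, then $v=1$, and the rest has label $Z_0$ or $C_0$. Move $A$ to $0$ in the first case and to $*3$ in the second. This gives $Z_0$ or $C_3$. ∎

**Theorem 6.** *The universes $\mathcal U(\mathcal A)$ and $\mathcal W$ both have quotient $\mathcal Q_{14}$ when $n=4$, and $\mathcal Q_{22}$ when $n=8$. The quotient maps are given by the labels, and they agree on $\mathcal U(\mathcal A)\cap\mathcal W$.*

*Proof.* The empty sum has outcome $\mathcal N$ and label $F_0\notin\Pi$. In every other sum, both players can move. By Lemmas 4 and 5 and induction, a sum in either universe has outcome $\mathcal P$ if its label is in $\Pi$, and $\mathcal N$ otherwise. So, within either universe, sums with equal labels are equivalent.

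Every element of $M$ is the label of a sum of basic atoms. By Lemma 2, two sums with different labels are therefore distinguished by adding a sum of basic atoms. This holds even if the two sums are taken one from each universe. In particular, the label depends only on the game, and the result follows. ∎

## 3 Sums of universes with quotient $\mathcal Q_{14}$ or $\mathcal Q_{22}$

We now let masks meet a referee. A move from a referee to a game of $O(p,I)$ brings the position back into $\mathcal U(\mathcal A)$, where all outcomes are known.

**Lemma 7.** *Let $R$ be a referee with parameters $(p,I)$, and let $S\in\mathcal U(\mathcal A)$.*

*a) If $S$ is high with index different from $p$, or low with index outside $I$, then $o^-(R+S)=\mathcal N$.*

*b) Otherwise, moving $R$ to a game of $O(p,I)$ is a losing move in $R+S$.*

*Proof.* For $D\in O(p,I)$, the game $D+S$ is in $\mathcal U(\mathcal A)$. Apply Lemma 3 and Theorem 6. ∎

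When $n=8$, a player who moves $Y$ to $T_0$ or $T_1$ claims to have no move in the masked games. The next lemma shows that the opponent can refute exactly the false claims.

**Lemma 8.** *Let $n=8$, and let $S=X_{i_1}(G_1)+\dots+X_{i_k}(G_k)$ have index $w$, where $k\ge1$ and each $G_j$ is in $\mathcal A$. Right wins $T_w+S$ playing first if and only if some $G_j$ has a Left option. The same holds with the players exchanged.*

*Proof.* The parameters of $T_w$ are $p=w\oplus6$ and $I=\{w,w\oplus2\}$. We go through Right's moves.

Moving $T_w$ to a game of $O(p,I)$ loses by Lemma 7b. Moving it to $*(1-w)$ gives a game of $\mathcal U(\mathcal A)$ with label $B_1$, and also loses.

Moving a mask to another mask or to a heap leaves $S$ low, with index $w\oplus1$ or $w\oplus3$. Moving $X_i(G_j)$ to $z_{i\oplus1}$ makes $S$ high, with index $w\oplus1$. All these moves lose by Lemma 7a.

The only other moves take some $X_i(G_j)$ to $z_{i\oplus6}$. Right has such a move exactly when some $G_j$ has a Left option, so it remains to show that it wins.

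This move leads to $T_w+S'$, where $S'$ has index $p$ and contains two high atoms. The total label is $Z_0$. If Left moves in $T_w$, she reaches a game of $\mathcal U(\mathcal A)$ whose label is outside $\Pi$ by Lemma 4, and she loses. If she moves in $S'$, that sum stays high and its index changes, so she loses by Lemma 7a. ∎

**Theorem 9.** *Let $k\ge1$, let $G_1,\dots,G_k\in\mathcal A$ and let $i_1,\dots,i_k\in\{0,1\}$. Then*
$$o^-\big(Y+X_{i_1}(G_1)+\dots+X_{i_k}(G_k)\big)=\begin{cases}o^+(G_1+\dots+G_k)&\text{if } n=4,\\ o^-(G_1+\dots+G_k)&\text{if } n=8.\end{cases}$$

*Proof.* Let $S$ be the sum of the masks, with label $B_w$, where $w\in\{0,1\}$. Let $G=G_1+\dots+G_k$. We use induction on the sum of the birthdays of the $G_j$. By symmetry, we may assume that Left starts. Call a move *regular* if it takes a mask to a mask. Her regular moves correspond to her moves in $G$.

Any other move in a mask either leaves $S$ low with index $w\oplus3\notin\{0,1\}$, or makes $S$ high with index $w\oplus1$ or $w\oplus6$. Neither of the last two indices is $3$, so all these moves lose by Lemma 7a. Moving $Y$ to a game of $O(3,\{0,1\})$ loses by Lemma 7b.

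When $n=4$, there are no further moves. Left is not at an end, so she wins if and only if she has a winning regular move. By induction, this means that she wins $G$ playing first under the normal convention.

When $n=8$, she can also move $Y$ to $T_0$ or $T_1$. The move to $T_{1-w}$ loses by Lemma 7a. By Lemma 8, the move to $T_w$ wins if and only if $G$ is a Left end. So she wins if and only if $G$ is a Left end or she has a winning regular move. By induction, this means that she wins $G$ playing first under the misère convention. ∎

All the games $X_0(G)$ are equivalent modulo $\mathcal U(\mathcal A)$. We show that, once $\mathcal W$ is added, they recover the whole order on games. We use the following facts.

If $G\geqslant H$, where $\geqslant$ stands throughout for $\geqslant^+$ or throughout for $\geqslant^-$, then:

1. for every $H^L$, there is some $G^L\geqslant H^L$ or some $H^{LR}\leqslant G$;
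2. for every $G^R$, there is some $H^R\leqslant G^R$ or some $G^{RL}\geqslant H$.

This is standard for $\geqslant^+$. For $\geqslant^-$, it is part of Siegel's comparison theorem [8]. That theorem also states that, when $G\geqslant^-H$, the game $G$ is a Left end if $H$ is, and $H$ is a Right end if $G$ is.

**Proposition 10.** *Let $\mathcal A$ be the set of all games. Then $X_0(G)\geqslant^-_{\mathcal U(\mathcal A)+\mathcal W}X_0(H)$ is equivalent to $G\geqslant^+H$ when $n=4$, and to $G\geqslant^-H$ when $n=8$.*

*Proof.* If the masks compare in this way, add $Y+X_0(J)$ for an arbitrary game $J$ and apply Theorem 9.

Conversely, assume $G\geqslant H$ in the relevant order. Every Left option of $X_i(H)$ other than a mask is a Left option of $X_i(G)$. Every Right option of $X_i(G)$ other than a mask is a Right option of $X_i(H)$. When $n=8$, these two statements use the conditions on ends.

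We claim that, for any game $J$, if Left wins $X_i(H)+J$ playing first (resp. second), then she wins $X_i(G)+J$ playing first (resp. second). We use induction on the sum of the birthdays of $G$, $H$ and $J$. Neither position is an end. Moves in $J$ are handled by induction, and moves to options other than masks by the previous paragraph.

Suppose Left's winning first move is to $X_{1-i}(H^L)+J$. If some $G^L\geqslant H^L$, she wins by moving to $X_{1-i}(G^L)+J$. Otherwise, some $H^{LR}\leqslant G$. She wins $X_i(H^{LR})+J$ playing first, so she wins $X_i(G)+J$ playing first by induction.

Suppose she wins $X_i(H)+J$ playing second, and Right moves from $X_i(G)+J$ to $X_{1-i}(G^R)+J$. If some $H^R\leqslant G^R$, she wins by induction, because she wins $X_{1-i}(H^R)+J$ playing first. Otherwise, some $G^{RL}\geqslant H$, and she wins by moving to $X_i(G^{RL})+J$. ∎

Very few masks are needed to make the quotient infinite.

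**Theorem 11.** *There are two finitely generated dicot universes with quotient $\mathcal Q_{14}$ whose sum has an infinite quotient. If finite generation is not required, both can be taken impartial. In each case, the quotient maps agree on common games.*

*Proof.* Take $n=4$ and the universes of Theorem 6. Let $k,l\ge1$.

For $\mathcal A=\{0,1,\overline1\}$, Theorem 9 shows that $Y+k\cdot X_0(1)+l\cdot X_0(\overline1)$ is a $\mathcal P$-position if and only if $k=l$. Hence the games $k\cdot X_0(1)$ are pairwise inequivalent.

For the impartial example, let $\mathcal A$ be the set of all nim heaps. Then $Y+X_0(*k)+X_0(*l)$ is a $\mathcal P$-position if and only if $k=l$, so the games $X_0(*k)$ are pairwise inequivalent. ∎

We come to our main theorem: every quotient can be recovered from a sum of two universes with quotient $\mathcal Q_{22}$, one of which is fixed.

**Theorem 12.** *There is a finitely generated impartial universe $\mathcal W$ with quotient $\mathcal Q_{22}$ and the following property. For every universe $\mathcal V$, there are*

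- *a dicot universe $\mathcal U$ with quotient $\mathcal Q_{22}$,*
- *a submonoid $N$ and an element $r$ of $\mathcal M_{\mathcal U+\mathcal W}$,*
- *a surjective homomorphism $\pi:N\to\mathcal M_{\mathcal V}$,*

*such that $r+x$ and $\pi(x)$ have the same outcome for all $x\in N$. The quotient maps of $\mathcal U$ and $\mathcal W$ agree on common games. Moreover, $\mathcal U$ is impartial if $\mathcal V$ is, and finitely generated if $\mathcal V$ is.*

*Proof.* Take $n=8$. Choose a set $\mathcal A$ containing $0$, closed under conjugation and taking options, whose sums form $\mathcal V$. Choose it finite if $\mathcal V$ is finitely generated. Let $\mathcal U=\mathcal U(\mathcal A)$. The claims on $\mathcal U$ and $\mathcal W$ follow from the construction and Theorem 6.

Let $N$ be generated by the classes of the $X_0(G)$ with $G\in\mathcal A$, and let $r$ be the class of $Y+X_0(0)$. Let $\pi$ send the class of $\sum X_0(G_j)$ to the class of $\sum G_j$.

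To see that $\pi$ is well defined, suppose that $\sum X_0(G_j)$ and $\sum X_0(H_j)$ are equivalent modulo $\mathcal U+\mathcal W$. Write any $J\in\mathcal V$ as $\sum J_l$ with $J_l\in\mathcal A$, and add $Y+X_0(0)+\sum X_0(J_l)$ to both sums. Theorem 9 gives $o^-(\sum G_j+J)=o^-(\sum H_j+J)$, as required.

The map $\pi$ is a surjective homomorphism by construction, and the claim on outcomes is again Theorem 9. ∎

Plambeck and Siegel [6] report that some impartial games born by day five generate infinite quotients. Applied to the closure of any such game, Theorem 12 gives two universes with quotient $\mathcal Q_{22}$, both impartial and finitely generated, whose sum has an infinite quotient.

## 4 Sums of universes without $\mathcal P$-position

The universes above contain $\mathcal P$-positions, and their quotients are not groups. We now show that the theorem on sums also fails among dead-ending universes without $\mathcal P$-position.

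For a dicot $G$, define
$$\psi(G)=\{\,\psi(G^L)+\overline1+\overline1\ \mid\ \psi(G^R)+1+1\,\},$$
so that $\psi(0)=0$. This is a misère analogue of heating [1], since each move hands two extra moves to the opponent.

Let $\mathcal A$ be a non-empty set of dicots closed under conjugation and taking options. Let $\mathcal H(\mathcal A)$ be the universe of all sums of copies of $1$, $\overline1$ and games $\psi(G)$ with $G\in\mathcal A$. Its Left ends are the multiples of $\overline1$ and its Right ends are the multiples of $1$, so it is dead-ending. Let $\Gamma(\mathcal A)$ be the group of normal-play values generated by $\mathcal A$. The *type* of
$$H=k\cdot1+l\cdot\overline1+\textstyle\sum\psi(G_j)$$
is the pair $(f,g)\in\mathbb Z\times\Gamma(\mathcal A)$, where $f=k-l$ and $g$ is the value of $\sum G_j$.

**Lemma 13.** *Let $H$ have type $(f,g)$.*

- *Left wins $H$ playing first if and only if $f\le0$, or $f=1$ and she wins $g$ playing first in normal play.*
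- *Right wins $H$ playing first if and only if $f\ge0$, or $f=-1$ and he wins $g$ playing first in normal play.*

*Hence $\mathcal H(\mathcal A)$ has no $\mathcal P$-position, and the type identifies its monoid with $\mathbb Z\times\Gamma(\mathcal A)$.*

*Proof.* We use induction, and assume by symmetry that Left starts. If she has no move, then $f\le0$ and she wins. Otherwise, her moves in a copy of $1$ lower $f$ by one, and her moves in some $\psi(G_j)$ lower it by two. By induction, a move to type $(f',g')$ wins exactly when $f'\le-2$, or when $f'=-1$ and Right loses $g'$ playing first in normal play.

Assume $f\le0$. If some $G_j$ has an option, it has a Left option since it is a dicot, and moving in $\psi(G_j)$ wins. If not, then $g=0$, and moving in a copy of $1$ wins. When $f=1$, her winning moves are exactly those that correspond to winning normal-play moves in $\sum G_j$. When $f\ge2$, she has no winning move. This proves both rules, and they exclude outcome $\mathcal P$.

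Types are additive, cover the group $\mathbb Z\times\Gamma(\mathcal A)$ and determine outcomes. It remains to show that a type $(f,g)$ equivalent to $(0,0)$ is equal to it. Type $(0,g)$ always has outcome $\mathcal N$, whereas $(j,0)$ has outcome $\mathcal N$ only when $j=0$. Adding $(-f,0)$ thus gives $f=0$. If $g\ne0$, some player wins $g$ playing first in normal play. Then $(1,g)$ or $(-1,g)$ has outcome $\mathcal N$, while $(\pm1,0)$ does not. Hence $g=0$. ∎

We apply this to two of the superstars of [1]:
$$s_j=\{\,0,*1,*2,*3\mid 0,*j\,\},\qquad j\in\{1,2\}.$$

**Lemma 14.** *Let $\{j,j'\}=\{1,2\}$, $\beta\ge1$, $\alpha\ge0$ and $0\le k\le3$. Consider $\beta s_j-\alpha s_{j'}+*k$ under the normal convention.*

*a) If $\beta\ge\alpha$, Left wins playing first.*

*b) If $\beta\ge\alpha+2$, or if $\beta=\alpha+1$ and $k\notin\{0,j\}$, Left wins playing second.*

*Proof.* We use induction on $\alpha+\beta$, proving a) before b). After each move, we merge the nim heaps into one.

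a) If $\alpha\ge1$, Left can move in a copy of $-s_{j'}$ so that the heap becomes $*k$ or $*(k\oplus j')$. One of these two sizes is outside $\{0,j\}$, and b) applies. If $\alpha=0$ and $\beta\ge2$, she moves in a copy of $s_j$ so that the heap becomes $*3$, and b) applies. If $\alpha=0$ and $\beta=1$, she moves to $*k+*k=0$.

b) Every move of Right leads to a position covered by a), unless $\beta=1$, $\alpha=0$ and he moves in $s_j$. In that case he leaves $*k$ or $*(k\oplus j)$. Both are non-zero, so Left wins. ∎

**Theorem 15.** *There are two finitely generated dead-ending universes without $\mathcal P$-position that share a quotient with monoid $\mathbb Z^2\times(\mathbb Z/2\mathbb Z)^2$, and whose sum has monoid $\mathbb Z^3\times(\mathbb Z/2\mathbb Z)^2$.*

*Proof.* Let $\mathcal A_j=\{0,*1,*2,*3,s_j,\overline{s_j}\}$, and let $K$ be the group $\{0,*1,*2,*3\}$.

By Lemma 14 with $\alpha=0$, the value $\beta s_j+*k$ is positive for all $\beta\ge1$, except possibly when $\beta=1$ and $k\in\{0,j\}$. In that case, either player wins playing first by moving $s_j$ to $*k$. Hence $\Gamma(\mathcal A_j)$ is the direct product of the infinite cyclic group $\mathbb Zs_j$ and $K$.

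Consider the isomorphism $\Gamma(\mathcal A_1)\to\Gamma(\mathcal A_2)$ that sends $s_1$ to $s_2$ and exchanges $*1$ with $*2$. It preserves normal outcomes when $\beta\ge1$ by the above, when $\beta\le-1$ by negation, and clearly when $\beta=0$. By Lemma 13, $\mathcal H(\mathcal A_1)$ and $\mathcal H(\mathcal A_2)$ therefore share a quotient, with monoid $\mathbb Z^2\times K$.

Their sum is $\mathcal H(\mathcal A_1\cup\mathcal A_2)$. Suppose that $m_1s_1+m_2s_2\in K$ for integers $m_1,m_2$ that are not both zero. Doubling gives $m_1(2s_1)+m_2(2s_2)=0$. As $2s_1$ and $2s_2$ are positive, $m_1$ and $m_2$ are non-zero and have opposite signs. After a change of sign if needed, we get $\beta s_j-\alpha s_{j'}=0$ with $\beta\ge\alpha\ge1$. This contradicts Lemma 14a.

Hence $\Gamma(\mathcal A_1\cup\mathcal A_2)\cong\mathbb Z^2\times K$, and the sum has monoid $\mathbb Z^3\times K$ by Lemma 13. ∎

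We do not know whether the orders 14 and 22 in Theorems 11 and 12 are the least possible. In particular, we do not know whether Theorem 12 holds with $\mathcal Q_{14}$ in place of $\mathcal Q_{22}$.
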